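\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\np}{\textbf{NP}}

\title{Set Selection with Noisy Protected Attributes:\\ Additive Violation One at No Extra Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
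\maketitle

\begin{abstract}
We study how to select $n$ items of high total utility subject to lower and upper bounds on $p$ groups, when only the probabilities of group membership are known. For failure probability $\eta$, the algorithm of Mehrotra and Celis exceeds the cardinality by up to $p$ and violates the group bounds by up to $p+O(\sqrt{n\log(p/\eta)})$. Later guarantees for this model retain a term of square-root order.

We remove this term for every fixed number of groups. Our deterministic polynomial-time algorithm selects exactly $n$ items. Its utility is at least that of every selection meeting the bounds with probability $1-\eta$, and with the same probability $1-\eta$ it violates no bound by more than \emph{one}. This holds for every $\eta\le 1/2$, including exponentially small values, and extends to several correlated attributes. Neither the additive one nor the restriction on the number of groups can be dropped. Violation zero is \np-hard for two groups, and violation $\sqrt n$ is \np-hard and $\mathbf{W}[1]$-hard when the number of groups grows. We also show that the utility benchmark in the original theorem, the optimum for the realized attributes, cannot be attained by any algorithm.
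\end{abstract}

\tableofcontents

\section{Introduction}

A shortlist, a cohort, or a page of search results is often required to contain prescribed numbers of items from each protected group. The requirement is hard to enforce when group labels are inferred, since the number of selected items in a group is then a random variable. Mehrotra and Celis~\cite{MC} modeled this by giving each item a known distribution over the groups. They constrain the \emph{expected} group counts, solve a linear program, and round its solution upward. With probability at least $1-4p\exp(-\delta^2n/3)$, their output has at most $p$ extra items and violates the group bounds by at most $p+2\delta n$.

This guarantee is informative only when $\delta n$ is at least of order $\sqrt n$. On some instances every selection does fluctuate that much. But the guarantee charges for the fluctuation on every instance, even when a good selection meets the bounds exactly with high probability. Expectations cannot distinguish such a selection from a much riskier one. We therefore ask:

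\begin{quote}
\emph{Can an efficient algorithm match the best selection for the given instance, in utility and in failure probability, while violating the bounds by only a constant more?}
\end{quote}

\subsection{Our contributions}

For any fixed number of groups the answer is yes, and the constant is one (Theorem~\ref{thm:main}). Cardinality, utility and failure probability are not relaxed at all. Consequently, for any utility target we can find a selection whose violation is within one of the smallest that any algorithm can achieve on that instance (Corollary~\ref{cor:inst}). The result extends to several attributes, which need not be independent of one another (Theorem~\ref{thm:multi}).

We complement the algorithm with two hardness results (Theorem~\ref{thm:hard}). The additive one cannot be reduced to zero. Moreover, under standard assumptions, no algorithm whose running time has an exponent independent of $p$ can achieve even violation $\sqrt n$. Thus the square-root term of~\cite{MC} is essentially necessary when $p$ is unrestricted, and disappears when $p$ is constant.

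The comparison with~\cite{MC} requires one correction. Their theorem promises the utility of the best selection for the \emph{realized} groups, which no algorithm can deliver (Proposition~\ref{prop:clair}). Their proof does give the utility of their denoised program. Our guarantee covers that benchmark too (Corollary~\ref{cor:inst}).

\subsection{Related work}

\paragraph{Fairness with noisy attributes.}
The closest successor of~\cite{MC} is the work of Mehrotra and Vishnoi~\cite{MV} on ranking. We follow them in comparing against solutions that are fair with high probability. For a bound $U$, the violation of their solution exceeds that of the benchmark by a term of order at least $\sqrt U$. Their lower bound concerns the absolute violation on a worst-case instance, so it does not preclude our result. They also show that their exact problem is \np-hard. In clustering, Esmaeili et al.~\cite{EBTD} impose fairness in expectation under a similar model. Discrepancy methods~\cite{BF,GFL} control the error of rounding a linear program. That error is the origin of the term $p$ in~\cite{MC}, but not of the term $2\delta n$.

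\paragraph{Chance-constrained knapsack.}
With one upper bound our problem is a stochastic knapsack problem with Bernoulli sizes, introduced by Kleinberg, Rabani and Tardos~\cite{KRT}. The schemes of~\cite{GI,BGK,LY} enlarge both the capacity, by a factor $1+\eps$, and the overflow probability. De~\cite{De} keeps the capacity and the profit exact and adds $\eps$ to the overflow probability, in time $\mathrm{poly}(m)\cdot(1/\eps)^{\log^2(1/\eps)}$. Our algorithm has the same outline as his: a dynamic program searches for a set with prescribed moments. Obtaining our guarantee from an additive approximation can require $\eps$ of order $\eta/\sqrt n$, and then this running time is not polynomial, even for constant $\eta$.

\paragraph{Sums of categorical variables.}
Daskalakis, Kamath and Tzamos~\cite{DKT} use an expansion of Roos~\cite{Roos} to show that matching moments gives closeness in total variation; see also~\cite{DKS}. Our Lemma~\ref{lem:moment} uses the same expansion and the same idea of grouping nearby probability vectors, but bounds the stronger Wasserstein distance. We also use exponential tilting, as in classical large deviation estimates~\cite{BR}, and Efron's monotonicity property of conditioned sums~\cite{Efron}.

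\section{Model}

\subsection{Selection problem and noise model}

There are $m$ items, and item $i$ has utility $w_i\ge0$. A \emph{selection} is a set $S\subseteq[m]$ with $|S|=n$. Its utility is $w(S)=\sum_{i\in S}w_i$. As in~\cite{MC}, item $i$ has an unobserved \emph{type} $T_i$ in a finite set $\cT$. Given the observed data, the types are independent and $T_i$ has a known law $q_i$. All probabilities below are over the types. All inputs are rational numbers written in binary.

Until Section~\ref{sec:multi} there is one protected attribute. Thus $\cT=[p]$ with $p\ge2$, and the groups are $G_\ell=\{i:T_i=\ell\}$.

\subsection{Target problem}

We want a selection of high utility with $L_\ell\le|S\cap G_\ell|\le U_\ell$ for all $\ell$, where $L_\ell,U_\ell\in\{0,\dots,n\}$. Because $|S|=n$, a lower bound on a group is an upper bound on its complement. So the requirement consists of $r=2p$ constraints
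\begin{equation}\label{eq:cons}
X_j(S):=|\{i\in S:T_i\in A_j\}|\le b_j\qquad(j\in[r]),
\end{equation}
with $A_j\subseteq\cT$ and $b_j\in\Z$. The \emph{violation} of $S$ is the integer-valued random variable
\[
V(S):=\max_{j\in[r]}\,(X_j(S)-b_j).
\]
Our algorithm and its analysis apply to any sets $A_j$, provided that $r$ and $D:=|\cT|$ are constants. We write $d=D-1$.

\subsection{The benchmark}

\begin{definition}[\textbf{Fair selection}]
A selection $S$ is \emph{$(\Delta,\eta)$-fair} if $\Pr[V(S)>\Delta]\le\eta$.
\end{definition}

We compete with the best $(0,\eta)$-fair selection. Theorem~3.1 of~\cite{MC} instead compares with the optimum $\mathrm{OPT}(T)$ of the target problem for the realized types. That is too much to ask.

\begin{proposition}[\textbf{The realized optimum is unattainable}]\label{prop:clair}
There are instances with $p=2$ on which the following holds for every algorithm that does not observe the types. With probability $1-e^{-\Omega(n)}$, its output either has utility below $\mathrm{OPT}(T)$ or violates a bound by at least $0.3n$.
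\end{proposition}
\begin{proof}
Let $n$ be even and let all four bounds equal $n/2$. Take $10n$ items with utility $1$ and law $(0.9,0.1)$, and $n$ items with utility $0$ and law $(0,1)$. With probability $1-e^{-\Omega(n)}$ each group contains at least $n/2$ items of utility $1$, and then $\mathrm{OPT}(T)=n$. An output of utility at least $n$ contains at least $n$ such items, chosen independently of their types. By Hoeffding's inequality, at least $0.8n$ of them lie in $G_1$ with probability $1-e^{-\Omega(n)}$.
\end{proof}

For $\delta=0.1$ and large $n$, this contradicts the theorem of~\cite{MC} as stated. Its proof applies a concentration bound for a fixed selection to a selection that depends on the noise. The argument is valid if $\mathrm{OPT}(T)$ is replaced by the optimum of their \emph{denoised program}, which maximizes $w(S)$ over selections with $\E X_j(S)\le b_j+\delta n$ for all $j$.

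\section{Theoretical results}

\begin{theorem}[\textbf{Additive violation one}]\label{thm:main}
Fix $p$ and a rational $\eps\in(0,1]$. Given an instance and $\eta\in[0,\frac12]$, Algorithm~1 either correctly reports that no $(0,\eta)$-fair selection exists, or returns a set $S$ that
\begin{enumerate}[itemsep=0pt]
\item has utility at least that of every $(0,\eta)$-fair selection,
\item contains exactly $n$ items,
\item with probability at least $1-\eta$, violates no bound by more than $1$, and
\item with probability at least $1-(1+\eps)\eta$, violates no bound at all.
\end{enumerate}
The algorithm is deterministic, and its running time is polynomial in the length of the input.
\end{theorem}

The first three claims are the main result, and for them one can take $\eps=1$. The fourth comes from the same analysis. If the bounds are too tight for a $(0,\eta)$-fair selection to exist, the theorem can be applied to wider bounds.

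\begin{corollary}[\textbf{Instance optimality}]\label{cor:inst}
Fix $p$. For $\eta\in[0,\frac12]$, each of the following can be found in polynomial time.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Given an attainable utility $W$, a $(\Delta^\star+1,\eta)$-fair selection of utility at least $W$. Here $\Delta^\star$ is the least integer $\Delta\ge0$ for which some $(\Delta,\eta)$-fair selection has utility at least $W$.
\item If the denoised program is feasible and $\eta\ge2p\exp(-2\delta^2n)$, a $(2\delta n+1,\eta)$-fair selection whose utility is at least the optimum of that program.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), run Algorithm~1 with the bounds $b_j+\Delta$ for $\Delta=0,1,\dots,n$, and return the first output of utility at least $W$. For (b), Hoeffding's inequality shows that every feasible solution of the denoised program is $(\lfloor2\delta n\rfloor,\eta)$-fair. Run the algorithm with the bounds $b_j+\lfloor2\delta n\rfloor$.
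\end{proof}

Randomized algorithms cannot beat $\Delta^\star$ either, since one can fix their best random seed.

\begin{remark}
Padding with items of zero utility and zero size turns a knapsack problem with Bernoulli sizes into an instance with $p=2$. For overflow probability at most $\frac12$, Theorem~\ref{thm:main} therefore gives optimal profit and no increase in that probability, using one extra unit of capacity.
\end{remark}

\paragraph{Signatures.}
The algorithm classifies selections by a constant number of integer statistics. Set
\[
\zeta=\frac{\eps}{10^4r^2},\qquad \gamma=\frac1{(50d)^2},\qquad J=r^2+1,\qquad \Gamma=(1+1/\gamma)^D,\qquad P=\Big\lceil\frac{Dn^2}{\zeta}\Big\rceil.
\]
Let $K\ge2$ be the least integer with $J\Gamma d\,2^{-K}\le\zeta$. Let $Q$ be a common denominator of the numbers $q_i(t)$. A \emph{guess} consists of a partition of $[m]$ into at most $J$ intervals, together with numbers
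\[
\tau_1,\dots,\tau_r\in\{(1+1/n)^a: a=0,1,\dots,n^2\lceil\log_2Q\rceil\}.
\]
Given a guess, define the normalizers and the \emph{tilted laws}
\[
M_{ij}=1+(\tau_j-1)\,q_i(A_j),\qquad \widetilde q_{ij}(t)=q_i(t)\,\tau_j^{\I[t\in A_j]}/M_{ij}.
\]
Obtain a probability vector $v_{ij}$ from $\widetilde q_{ij}$ by rounding all entries but the last down to multiples of $1/P$. The two are within $D/P$ in total variation. The \emph{cell} of a probability vector $v$ is $(\lfloor v(t)/\gamma\rfloor)_{t\in\cT}$, so there are at most $\Gamma$ cells. A \emph{$j$-block} is the set of all items $i$ in one interval whose vectors $v_{ij}$ have one given cell.

For $\alpha\in\Z_{\ge0}^{\cT}$ write $v^\alpha=\prod_t v(t)^{\alpha_t}$ and $|\alpha|=\sum_t\alpha_t$. The \emph{signature} of $S\subseteq[m]$ lists $|S|$ and, for each $j\in[r]$,
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item the number of $i\in S$ with $q_i(A_j)>0$;
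\item the sum $\sum_{i\in S}\lfloor\log_{1+1/P}M_{ij}\rfloor$;
\item the sums $\sum_{i\in S\cap B}(Pv_{ij})^\alpha$, for every $j$-block $B$ and every $|\alpha|\le K$.
\end{enumerate}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.}
\begin{enumerate}[itemsep=0pt]
\item For each guess and each signature attained by a selection, \textbf{find} a selection of maximum utility with that signature.
\item \textbf{Keep} those selections $S$ with $\Pr[V(S)>1]\le\eta$ and $\Pr[V(S)>0]\le(1+\eps)\eta$.
\item \textbf{Return} a kept selection of maximum utility. If there is none, report that no $(0,\eta)$-fair selection exists.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Proof overview and hardness results}

Let $S^\star$ be the best $(0,\eta)$-fair selection. Allowing violation one lowers its failure probability by exactly $\Pr[V(S^\star)=1]$. All approximation errors must be paid from this budget, which can be much smaller than $\eta$.

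One difficulty is that the constraints overlap. When one of them fails by one unit, another might typically fail by much more, and such outcomes contribute nothing to the budget. The first lemma shows that the budget is nevertheless comparable to the boundary mass of every single constraint.

\begin{lemma}[\textbf{Boundary mass}]\label{lem:boundary}
If $\Pr[V(S)\le0]\ge\frac12$, then for all $j\in[r]$,
\[
\Pr[X_j(S)=b_j+1]\le24\Pr[V(S)=1].
\]
\end{lemma}

After a suitable tilt, the boundary mass of a constraint has order $1/\sigma$, where $\sigma$ is the standard deviation of its count. We must approximate a probability to this accuracy with only constantly many moments. We do so through a Wasserstein bound that does not grow with the variance. Below, the \emph{count vector} of a family of types is the sum of the corresponding unit vectors $e_t\in\Z^{\cT}$.

\begin{lemma}[\textbf{Moment matching}]\label{lem:moment}
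Let $v_1,\dots,v_N,v_1',\dots,v_N'$ be probability vectors on $\cT$ with the same cell. Suppose that $\sum_iv_i^\alpha=\sum_i(v_i')^\alpha$ for all $|\alpha|\le K$, where $K\ge2$. Let $Y$ and $Y'$ be the count vectors of independent types with laws $(v_i)$ and $(v_i')$, respectively. If $h:\Z^{\cT}\to\R$ satisfies $|h(y+e_a)-h(y+e_c)|\le\Lambda$ for all $y,a,c$, then
\[
|\E h(Y)-\E h(Y')|\le\Lambda\,d\,2^{-K}.
\]
\end{lemma}

We apply this to one block at a time. The items outside the block smooth the event of interest and make $\Lambda$ of order $1/\sigma$. To make this work for all constraints together, we charge each failure to the violated constraint of largest variance. The outcome is the following.

\begin{lemma}[\textbf{Signatures determine the risk}]\label{lem:sig}
Let $S^\star$ be a selection with $\Pr[V(S^\star)\le0]\ge\frac12$. There is a guess such that every $S$ with the signature of $S^\star$ satisfies, for $\Delta\in\{0,1\}$,
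\[
\big|\Pr[V(S)>\Delta]-\Pr[V(S^\star)>\Delta]\big|\le\eps\Pr[V(S^\star)=1].
\]
\end{lemma}

\subsubsection{Hardness results}

\begin{theorem}[\textbf{Both restrictions are needed}]\label{thm:hard}
Consider instances with one attribute, together with $\eta\le\frac12$ and a utility target $W$.
\begin{enumerate}
\item For $p=2$, it is \np-hard to decide whether some $(0,\eta)$-fair selection has utility at least $W$.
\item Fix $\theta>0$, and restrict to $p\le n^\theta$ and $\eta\ge\exp(-n^\theta)$. It is \np-hard, and $\mathbf{W}[1]$-hard with parameter $p$, to distinguish these cases:
\begin{itemize}[itemsep=0pt]
\item[] \textsc{Yes}: some $(0,\eta)$-fair selection has utility at least $W$.
\item[] \textsc{No}: every set of utility at least $W$, of any size, violates the bounds by more than $\sqrt n$ with probability greater than $\eta$.
\end{itemize}
\end{enumerate}
\end{theorem}

On the instances of part~2 with $\theta<\frac12$, the violation bound of~\cite{MC} is $O(n^{(1+\theta)/2})$. Its exponent $\frac12$ is therefore optimal when $p$ is unrestricted.

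\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with standard properties of Bernoulli sums.

\begin{fact}\label{fact:pb}
Let $X=\xi_1+\dots+\xi_N$ be a sum of independent Bernoulli variables, with mass function $f$ and variance $\sigma^2$. Put $\hs=\max(1,\sigma)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The support of $f$ is an interval of integers, and $f(t)^2\ge f(t-1)f(t+1)$.
\item $f(t)\le1/\hs$ for all $t$.
\item Some set of at most $5\hs$ integers has mass at least $3/4$.
\item If $f(t),f(t+1)>0$, the laws of $(\xi_i)_i$ given $X=t$ and given $X=t+1$ can be coupled so that the two vectors differ in exactly one coordinate.
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) follows from Newton's inequalities, since the generating function of $X$ is a product of linear factors with nonnegative coefficients. For (b), we have $|\E e^{\mathrm{i}xX}|\le\exp(-2\sigma^2x^2/\pi^2)$ for $|x|\le\pi$, so Fourier inversion gives $f(t)\le\sqrt{\pi/8}/\sigma$. For (c), take the integers within $2\sigma$ of the mean and apply Chebyshev's inequality.

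Part (d) is a form of Efron's theorem~\cite{Efron}; we prove it by induction on $N$. Let $q=\E\xi_N$ and let $g$ be the mass function of $X-\xi_N$. Then
\[
\Pr[\xi_N=1\mid X=t]=\frac{q\,g(t-1)}{q\,g(t-1)+(1-q)\,g(t)},
\]
which is nondecreasing in $t$ by (a). Couple the two copies of $\xi_N$ monotonically. If they differ, the remaining coordinates have the same conditional law and can be made equal. If they agree, apply the induction hypothesis.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:boundary}}

\begin{proof}
Fix $j$ and drop $S$ from the notation. Let $f$ be the mass function of $X_j$, and put $b=b_j$, $\beta=f(b+1)$ and $g=\Pr[V=1]$. We may assume $\beta>0$. For $t$ in the support of $f$, let $a_t=\Pr[V\le0\mid X_j=t]$.

Apply Fact~\ref{fact:pb}(d) to the indicators $\I[T_i\in A_j]$. Given these indicators the types are independent, and the law of each depends only on its own indicator. Hence the type vectors given $X_j=t$ and given $X_j=t+1$ can be coupled to differ on one item. Changing one type changes $V$ by at most one, so
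\[
a_t\le\Pr[V\le1\mid X_j=t+1]=a_{t+1}+\Pr[V=1\mid X_j=t+1].
\]
Since $a_{b+1}=0$, every $t\le b$ in the support satisfies $a_t\le\sum_{u=t+1}^{b+1}\Pr[V=1\mid X_j=u]$. By log-concavity, $f(u)\ge\min(f(t),\beta)$ for these $u$. Thus $g\ge\min(f(t),\beta)\,a_t$, and
\[
\Pr[V\le0,\ X_j=t]=f(t)a_t\le g\,(1+f(t)/\beta).
\]
For all other $t$ the left side is zero. Sum over the set from Fact~\ref{fact:pb}(c). The left sides add up to at least $\frac12-\frac14$, so
\[
\tfrac14\le g\,(5\hs+1/\beta)\le6g/\beta,
\]
where the last step uses Fact~\ref{fact:pb}(b).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
Assume $N\ge1$. The two families have the same average $\bar v$. Label the types $0,\dots,d$ so that $\bar v_1\le\dots\le\bar v_d\le\bar v_0$. A type with $\bar v_a=0$ never occurs and can be ignored, which only shortens the sums below. Put $\lambda_a=N\bar v_a$, and let $\rho_i$ and $\rho_i'$ consist of coordinates $1,\dots,d$ of $v_i-\bar v$ and $v_i'-\bar v$. For both families,
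\begin{equation}\label{eq:rho}
|\rho_{ia}|\le\gamma\qquad\text{and}\qquad\sum_i\rho_{ia}^2\le\gamma\sum_i(v_{ia}+\bar v_a)=2\gamma\lambda_a .
\end{equation}

\paragraph{Expansion.}
In variables $z_0,\dots,z_d$, let $G=\sum_a\bar v_az_a$ and $u_a=z_a-z_0$ for $a\ge1$. In the rest of this proof $\alpha$ ranges over $\Z_{\ge0}^d$. The generating function of $Y$ is
\[
\prod_i(G+\rho_i\cdot u)=\sum_{|\alpha|\le N}c_\alpha\,u^\alpha G^{N-|\alpha|},
\qquad\text{where}\qquad
\sum_\alpha c_\alpha x^\alpha=\prod_i(1+\rho_i\cdot x).
\]
As a formal power series, the last product equals $e^{\Phi}$ with
\[
\Phi=\sum_{l\ge2}\frac{(-1)^{l-1}}{l}\sum_i(\rho_i\cdot x)^l .
\]
The linear term is absent because $\sum_i\rho_i=0$. Define $c_\alpha'$ and $\Phi'$ in the same way. By hypothesis $\Phi$ and $\Phi'$ agree up to degree $K$, so $c_\alpha=c_\alpha'$ for $|\alpha|\le K$.

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|G\|=1$. Extend $z^y\mapsto h(y)$ to a linear functional on polynomials, also denoted by $h$. Then $|h(u_aF)|\le\Lambda\|F\|$ and
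\begin{equation}\label{eq:expand}
\E h(Y)-\E h(Y')=\sum_{K<|\alpha|\le N}(c_\alpha-c_\alpha')\,h(u^\alpha G^{N-|\alpha|}).
\end{equation}
Fix a degree $k$ with $K<k\le N$ and an index $a\in[d]$. Let $\mathcal A$ be the set of $\alpha$ with $|\alpha|=k$ whose first nonzero coordinate is $a$. Put $\omega_c=\min(1,\sqrt{k/\lambda_c})$ for $c\in[d]$, so that $\omega_1\ge\dots\ge\omega_d$.

\paragraph{Bounding the basis elements.}
Let $M=\lfloor N/k\rfloor\ge N/(2k)$, and let $Z$ be multinomial with $M$ trials and law $\bar v$. The coefficient of $z^y$ in $z_cG^{M-1}$ is $\Pr[Z=y]\,y_c/(M\bar v_c)$. The variable $Z_c/\bar v_c-Z_0/\bar v_0$ has mean zero and variance $M(1/\bar v_c+1/\bar v_0)$. Therefore
\[
\|u_cG^{M-1}\|=\frac1M\,\E\Big|\frac{Z_c}{\bar v_c}-\frac{Z_0}{\bar v_0}\Big|\le\sqrt{\frac2{M\bar v_c}}\le2\sqrt{\frac k{\lambda_c}} .
\]
This norm is also at most $2$, hence at most $2\omega_c$. Let $\alpha\in\mathcal A$. Set aside one factor $u_a$ of $u^\alpha$, and pair each of the other $k-1$ factors with a copy of $G^{M-1}$. This is possible because $(k-1)(M-1)\le N-k$. We obtain
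\begin{equation}\label{eq:basis}
|h(u^\alpha G^{N-k})|\le\Lambda\,2^{k-1}\omega^\alpha/\omega_a .
\end{equation}

\paragraph{Bounding the coefficients.}
Put $x_c=25\omega_c$ for $c\ge a$ and $x_c=0$ for $c<a$. For a power series $F=\sum F_\alpha x^\alpha$, let $[F]=\sum|F_\alpha|x^\alpha$, evaluated at this point. This quantity is subadditive and submultiplicative. For each of the $2N$ vectors $\rho$, let $t_\rho=\sum_c|\rho_c|x_c$. By~\eqref{eq:rho} and Cauchy--Schwarz,
\[
t_\rho\le25d\gamma\omega_a\le\frac{\omega_a}2\le\frac12,\qquad
\sum_\rho t_\rho^2\le d\sum_c625\,\omega_c^2\cdot4\gamma\lambda_c\le2500\,d^2\gamma k=k .
\]
The series $\Phi-\Phi'$ has no terms of degree below three. Hence
\[
[\Phi]+[\Phi']\le\sum_\rho t_\rho^2\le k,\qquad[\Phi-\Phi']\le\sum_\rho t_\rho^3\le\omega_ak .
\]
The identity $e^\Phi-e^{\Phi'}=(\Phi-\Phi')\int_0^1e^{s\Phi+(1-s)\Phi'}ds$ now gives
\begin{equation}\label{eq:coef}
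25^k\sum_{\alpha\in\mathcal A}|c_\alpha-c_\alpha'|\,\omega^\alpha\le[e^\Phi-e^{\Phi'}]\le\omega_a\,k\,e^k .
\end{equation}

The factors $\omega_a$ in~\eqref{eq:basis} and~\eqref{eq:coef} cancel. Thus $\mathcal A$ contributes at most $\Lambda k\,2^{k-1}(e/25)^k\le\Lambda(4e/25)^k\le\Lambda2^{-k}$ to~\eqref{eq:expand}. Summing over $a\in[d]$ and $k>K$ proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sig}}

\begin{proof}
For the analysis, order the constraints so that $\Var X_1(S^\star)\ge\dots\ge\Var X_r(S^\star)$. Let $f_j$ be the mass function of $X_j(S^\star)$ and let $\beta_j=f_j(b_j+1)$. Note that $\Pr[X_j(S^\star)\le b_j]\ge\frac12$.

\paragraph{The guess.}
If $\beta_j=0$, put $\tau_j=1$. Otherwise $f_j(b_j)>0$, because the support of $f_j$ is an interval. In that case let $\tau_j^\star=\max(1,f_j(b_j)/\beta_j)$, which is at most $Q^n$. Let $\tau_j$ be the least allowed value that is at least $\tau_j^\star$. Then $\tau_j\le(1+1/n)\tau_j^\star$.

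These choices determine the vectors $v_{ij}$. For each pair $(j,k)\in[r]^2$, give item $i\in S^\star$ the weight $v_{ij}(A_k)(1-v_{ij}(A_k))\le\frac14$. Cut $[m]$ just after the first index at which the running weight reaches half of its total. The $r^2$ cuts define at most $J$ intervals. For every pair $(j,k)$, each interval carries at most half of the total weight plus $\frac14$.

Now let $S$ have the signature of $S^\star$, and fix $\Delta\in\{0,1\}$. We have $\Pr[V(S)>\Delta]=\sum_jF_j(S)$, where
\[
F_j(S)=\Pr[X_j(S)>b_j+\Delta,\text{ and }X_k(S)\le b_k+\Delta\text{ for all }k<j].
\]
We will show that
\begin{equation}\label{eq:goal}
|F_j(S)-F_j(S^\star)|\le400\,r\zeta\,\beta_j\qquad\text{for all }j.
\end{equation}
Summing and applying Lemma~\ref{lem:boundary} then bounds the total error by $9600\,r^2\zeta\Pr[V(S^\star)=1]$, as required.

If $\beta_j=0$, the largest possible value of $X_j(S^\star)$ is at most $b_j$. This value is recorded in (S1), so $F_j(S)=F_j(S^\star)=0$. From now on fix $j$ with $\beta_j>0$, and write $b=b_j$, $\tau=\tau_j$ and $f=f_j$.

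\paragraph{Step 1: changing the measure.}
Let $\widetilde\E$ denote expectation when the types have the laws $\widetilde q_{ij}$. Let $\widetilde\sigma_k^2$ be the variance of $X_k(S^\star)$ under these laws. Put $\hs_k=\max(1,\widetilde\sigma_k)$ and $\hs=\hs_j\le n$. Write $M(S)=\prod_{i\in S}M_{ij}$, and let $Y(S)$ be the count vector of $S$. For $y\in\Z^{\cT}$ and $A\subseteq\cT$, write $y(A)=\sum_{t\in A}y_t$. Then
\begin{equation}\label{eq:tilt}
F_j(S)=M(S)\,\tau^{-b-1}\,\widetilde\E\,\varphi(Y(S)),
\end{equation}
where
\[
\varphi(y)=\psi(y(A_j))\prod_{k<j}\I[y(A_k)\le b_k+\Delta],\qquad\psi(t)=\tau^{b+1-t}\,\I[t>b+\Delta].
\]
Both $\varphi$ and $\psi$ take values in $[0,1]$.

The tilted mass function of $X_j(S^\star)$ is $\widetilde f(t)=f(t)\tau^t/M(S^\star)$. We claim that $\widetilde f(b+1)\ge1/(20\hs)$.
\begin{itemize}
\item If $\tau_j^\star=1$, then $\widetilde f=f$, and log-concavity gives $f(t)\le f(b+1)$ for all $t\le b$. The set from Fact~\ref{fact:pb}(c) has mass at least $\frac14$ on such $t$. Hence $5\hs f(b+1)\ge\frac14$.
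\item If $\tau_j^\star>1$, the log-concave sequence $f(t)(\tau_j^\star)^t$ has equal values at $b$ and $b+1$, so it is maximal there. Replacing $\tau_j^\star$ by $\tau$ changes the ratio of two terms by a factor of at most $(1+1/n)^n\le e$. By Fact~\ref{fact:pb}(c), $\widetilde f(b+1)\ge\max_t\widetilde f(t)/e\ge3/(20e\hs)$.
\end{itemize}
The claim follows, and it gives
\begin{equation}\label{eq:scale}
M(S^\star)\,\tau^{-b-1}=\beta_j/\widetilde f(b+1)\le20\,\hs\,\beta_j .
\end{equation}
By (S2), the ratio $M(S)/M(S^\star)$ lies between $(1+1/P)^{-n}$ and $(1+1/P)^n$. Therefore
\begin{equation}\label{eq:norm}
|M(S)/M(S^\star)-1|\le2n/P\le2\zeta/\hs .
\end{equation}

\paragraph{Step 2: exchanging blocks.}
In Steps 2 and 3 the types have the rounded laws $v_{ij}$. Passing to these laws changes the expectation of $\varphi$, and the variance of any $X_k$, by at most $nD/P\le\zeta/\hs$.

Transform $S^\star$ into $S$ by replacing $S^\star\cap B$ with $S\cap B$, one $j$-block $B$ at a time. There are at most $J\Gamma$ exchanges. In a given exchange, let $R$ be the count vector of the currently selected items outside $B$. It is independent of the types in $B$.

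By (S3) with $|\alpha|\le2$, an exchange preserves the contribution of its block to the variance of each $X_k$. Since $B$ lies inside one interval, the choice of the cuts gives
\[
\Var R(A_k)\ge\tfrac12(\widetilde\sigma_k^2-\zeta)-\tfrac14\ge\tfrac12(\widetilde\sigma_k^2-1).
\]
If $\widetilde\sigma_k^2\ge2$, this is at least $\widetilde\sigma_k^2/4$, and Fact~\ref{fact:pb}(b) shows that
\begin{equation}\label{eq:anti}
\max_t\Pr[R(A_k)=t]\le2/\hs_k .
\end{equation}
If $\widetilde\sigma_k^2<2$, then~\eqref{eq:anti} is trivial.

\paragraph{Step 3: smoothing.}
Let $h(y)=\E\,\varphi(y+R)$. We show that $h$ satisfies the hypothesis of Lemma~\ref{lem:moment} with $\Lambda=16r/\hs$. Put $Z=y+e_a+R$ and $Z'=y+e_c+R$. For each $k$, the difference $Z(A_k)-Z'(A_k)$ is a constant in $\{-1,0,1\}$. Hence
\[
|\varphi(Z)-\varphi(Z')|\le|\psi(Z(A_j))-\psi(Z'(A_j))|+\sum_{k<j}\psi(Z(A_j))\,\I\big[Z(A_k)-b_k-\Delta\in\{0,1\}\big].
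\]
We have $\sum_t|\psi(t+1)-\psi(t)|\le2$, so by~\eqref{eq:anti} the first term has expectation at most $4/\hs$. For the term with index $k$ there are two cases.
\begin{itemize}
\item If $\tau\ge2$, then $\sum_t\psi(t)\le2$. Dropping the indicator and using~\eqref{eq:anti} for $A_j$ bounds the expectation by $4/\hs$.
\item If $\tau<2$, tilting changes each probability of a single item by a factor of at most $2$. It therefore changes each variance by a factor of at most $4$. By the order of the constraints,
\[
\widetilde\sigma_k^2\ge\tfrac14\Var X_k(S^\star)\ge\tfrac14\Var X_j(S^\star)\ge\tfrac1{16}\widetilde\sigma_j^2,
\]
where $\Var$ refers to the original laws. Dropping $\psi$ and using~\eqref{eq:anti} for $A_k$ bounds the expectation by $4/\hs_k\le16/\hs$.
\end{itemize}
This proves the bound on $\Lambda$.

\paragraph{Step 4: adding the errors.}
By (S3), Lemma~\ref{lem:moment} applies to every exchange. Together the exchanges change the expectation of $\varphi$ by at most $J\Gamma d\,2^{-K}\cdot16r/\hs\le16r\zeta/\hs$. Adding the rounding errors for $S$ and $S^\star$, we get
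\[
|\widetilde\E\,\varphi(Y(S))-\widetilde\E\,\varphi(Y(S^\star))|\le(16r+2)\,\zeta/\hs .
\]
Combining this with~\eqref{eq:tilt}, \eqref{eq:scale} and~\eqref{eq:norm} yields
\[
|F_j(S)-F_j(S^\star)|\le20\,\hs\,\beta_j\cdot(16r+4)\,\zeta/\hs\le400\,r\zeta\,\beta_j,
\]
which is~\eqref{eq:goal}.
\end{proof}

\subsubsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Run time.}
There are polynomially many guesses, and each $\tau_j$ has polynomial bit length. The integers in (S2) are polynomially bounded and can be computed by exact comparisons with powers of $1+1/P$.

A signature is a sum, over the chosen items, of vectors of constant dimension with polynomially bounded nonnegative integer entries. So there are polynomially many signatures. Step~1 is the usual dynamic program that stores, for each prefix of $[m]$ and each signature, a subset of maximum utility. Utilities are only added and compared, so they need no rounding. In Step~2, the count vector of a selection takes at most $(n+1)^D$ values, and its law is computed exactly by adding one item at a time.

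\textbf{Correctness.}
Any returned set satisfies claims 2, 3 and 4 by construction. Suppose that a $(0,\eta)$-fair selection exists, and let $S^\star$ be one of maximum utility. For the guess from Lemma~\ref{lem:sig}, Step~1 finds a selection $S$ with the signature of $S^\star$ and with $w(S)\ge w(S^\star)$. Since $\eps\le1$,
\begin{align*}
\Pr[V(S)>1]&\le\Pr[V(S^\star)>1]+\Pr[V(S^\star)=1]=\Pr[V(S^\star)>0]\le\eta,\\
\Pr[V(S)>0]&\le\Pr[V(S^\star)>0]+\eps\Pr[V(S^\star)=1]\le(1+\eps)\eta .
\end{align*}
Thus $S$ is kept in Step~2, and the algorithm returns a selection of utility at least $w(S^\star)$.
\end{proof}

\subsection{Hardness results}

\subsubsection{Proof of Theorem~\ref{thm:hard} (1)}

\begin{proof}
We reduce from subset sum, with positive integers $a_1,\dots,a_n$ of total $A\ge2$ and a target $W\le A$. Item $i$ has utility $a_i$ and lies in $G_1$ with probability $a_i/A^2$. Add $n$ items of utility zero that surely lie in $G_2$. The only nontrivial bound is $U_1=0$, and $\eta=W/A^2\le\frac12$.

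By the first two Bonferroni inequalities, a selection of utility $W'$ fails with probability between $(W'-\frac12)/A^2$ and $W'/A^2$. So it is $(0,\eta)$-fair exactly when $W'\le W$. Hence utility at least $W$ is achievable if and only if some subset sums to $W$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard} (2)}

The capacity that a group must hold in reserve grows like the square root of its number of noisy items. We choose utilities that repay this cost only at prescribed points, which forces a discrete choice in each group. Notation in this proof is local.

\begin{proof}
We reduce from multicolored clique. Given a graph on $[N]$ with color classes $V_1,\dots,V_k$, where $2\le k\le N$, it asks for a clique with one vertex of each color. The problem is \np-hard, and it is $\mathbf{W}[1]$-hard with parameter $k$~\cite{FHRV}. By adding isolated vertices, we may assume that $N$ exceeds any constant depending on $\theta$.

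\paragraph{A system of equations.}
We use a standard Sidon set encoding. Let $c(v)=v+2Nv^2\le3N^3$. For $u\ne v$, the sum $c(u)+c(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Put $H=10N^3$. Introduce variables $y_i$ for $i\in[k]$ and $y_{ij}$ for $i<j$, with the allowed sets
\[
C_i=\{0\}\cup\{H+c(v):v\in V_i\},\qquad
C_{ij}=\{0\}\cup\{H-c(u)-c(v):u\in V_i,\ v\in V_j,\ uv\text{ an edge}\}.
\]
Impose the equations $y_i+y_j+y_{ij}=3H$ for $i<j$. All allowed values lie in $[0,13N^3]$, so no solution uses the value $0$. Thus the system has a solution in the allowed sets if and only if the clique exists. Index the variables by $\nu$, and let $h\le N^2$ be their number.

\paragraph{Reduction.}
Fix an integer $a_0\ge\max(30,11/\theta)$ and set
\[
R=2H,\qquad z=N^{10},\qquad\kappa=N^{-7},\qquad B=k^2N^{2a_0},\qquad U=RB,\qquad n=2hU .
\]
Let $W=hU-h-1$, and choose a rational $\eta$ between $3he^{-2z^2}$ and $6he^{-2z^2}$.

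There is one group for each variable, with bounds $0$ and $U$. There is one group for each equation, with bounds $3HB/(2k)\pm zH\sqrt B$. One further group is unconstrained. Thus $p=k^2+1\le n^\theta$, and also $\eta\ge\exp(-n^\theta)$. The items are as follows.
\begin{itemize}
\item There are $n$ \emph{dummy} items of utility $0$, surely in the unconstrained group.
\item Each variable $\nu$ has $U$ \emph{sure} items of utility $1$, surely in the group of $\nu$.
\item For consecutive elements $a<a'$ of $C_\nu$, the variable $\nu$ has $(a'-a)B$ \emph{noisy} items of utility
\[
\frac12+\frac{z}{\sqrt B\,(\sqrt a+\sqrt{a'})} .
\]
Each lies in the group of $\nu$ with probability $\frac12$, in the group of each equation containing $\nu$ with probability $1/(2k)$, and otherwise in the unconstrained group.
\end{itemize}
There are at most $n$ items that are not dummies. Round the noisy utilities to rationals with error at most $1/n$, which changes the utility of any set by at most $1$. The construction takes polynomial time.

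Let $\pi_\nu$ be the piecewise linear interpolation of $\sqrt y$ at the points of $C_\nu$. Its slopes decrease. So, before rounding, any $yB$ noisy items of $\nu$ have utility at most $yB/2+z\sqrt B\,\pi_\nu(y)$, with equality for the best $yB$ of them.

\paragraph{A solution gives a \textsc{Yes} instance.}
Given a solution $(y_\nu)$, select for each $\nu$ its best $y_\nu B$ noisy items and $\lfloor U-y_\nu B/2-z\sqrt{y_\nu B}\rfloor\ge0$ sure items. Fill up with dummies. Each variable contributes at least $U-1$ before rounding, so the utility is at least $W$. By Hoeffding's inequality, a variable group fails with probability at most $e^{-2z^2}$. The count of an equation group is $\Bin(3HB,1/(2k))$, so it fails with probability at most $2e^{-2z^2}$. The total is at most $\eta$.

\paragraph{A tail bound.}
We claim that for every integer $a\in[0,RB]$,
\begin{equation}\label{eq:tail}
\Pr\big[\Bin(a,\tfrac12)\ge a/2+z(\sqrt a-\kappa\sqrt B)\big]>\eta .
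\end{equation}
If $\sqrt a\le\kappa\sqrt B$, the probability is at least $\frac12$. Otherwise, write the threshold, rounded up, as $a(\frac12+x)$, and put $\kappa'=\kappa/(2\sqrt R)$. Then
\[
0<ax\le z\sqrt a-z\kappa\sqrt B/2\le z\sqrt a\,(1-\kappa'),\qquad4x^2\le\frac{4z^2}{\kappa^2B}\le\kappa' .
\]
The method of types~\cite[Theorem 11.1.4]{CT} gives $\Pr[\Bin(a,\frac12)=a(\frac12+x)]\ge e^{-aI}/(a+1)$, where $I$ is the relative entropy
\[
I=\sum_{l\ge1}\frac{(2x)^{2l}}{2l(2l-1)}\le2x^2(1+4x^2).
\]
Thus $aI\le2z^2(1-\kappa')^2(1+\kappa')\le2z^2(1-\kappa')$. Since $\kappa'z^2\ge N^{11}$, while $a$ and $h$ are polynomial in $N$, inequality~\eqref{eq:tail} follows.

\paragraph{An instance that is not \textsc{No} gives a solution.}
Suppose that a set has utility at least $W$ and, with probability at least $1-\eta$, violates the bounds by at most $\sqrt n$. Say it contains $y_\nu B$ noisy items and $g_\nu$ sure items of $\nu$. By~\eqref{eq:tail},
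\[
g_\nu+y_\nu B/2+z\sqrt B\,(\sqrt{y_\nu}-\kappa)\le U+\sqrt n .
\]
The utility bound gives $W-1\le\sum_\nu\big(g_\nu+y_\nu B/2+z\sqrt B\,\pi_\nu(y_\nu)\big)$. Combining the two,
\[
\sum_\nu\big(\sqrt{y_\nu}-\pi_\nu(y_\nu)\big)\le h\kappa+\frac{h\sqrt n+h+2}{z\sqrt B}\le2h\kappa ,
\]
because $\sqrt n\le\sqrt{40N^5B}$ and $\kappa z=N^3$.

The second derivative of $\sqrt y$ is at most $-1/(4R^{3/2})$ on $(0,R]$. So if $y$ lies between consecutive points $a<a'$ of $C_\nu$, then
\[
\sqrt y-\pi_\nu(y)\ge\frac{(y-a)(a'-y)}{8R^{3/2}}\ge\frac{\operatorname{dist}(y,C_\nu)}{16R^{3/2}} .
\]
Hence every $y_\nu$ is within $32h\kappa R^{3/2}=O(N^{-1/2})\le\frac1{10}$ of $C_\nu$.

The count of an equation group has mean $(y_i+y_j+y_{ij})B/(2k)$ and variance at most $n/4$. It is within $\sqrt n$ of this mean with probability at least $\frac34$. It is also within $zH\sqrt B+\sqrt n$ of $3HB/(2k)$ with probability at least $\frac12$. These events intersect, so
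\[
|y_i+y_j+y_{ij}-3H|\le2k\,(zH\sqrt B+2\sqrt n)/B\le\tfrac1{10}.
\]
Replace each $y_\nu$ by the nearest point of $C_\nu$. The resulting integers satisfy every equation up to an error below $1$, hence exactly. So the clique exists. Since $p=k^2+1$, both hardness claims follow.
\end{proof}

\section{Theoretical results with multiple protected attributes}\label{sec:multi}

Suppose that there are $s$ attributes, and that attribute $k$ takes $p_k$ values. Each attribute--value pair defines a group with a lower and an upper bound. For this setting, the guarantee of~\cite{MC} allows $1+\sum_k(p_k-1)$ extra items, and a violation of $2\delta n$ plus that number. It is stated for attributes that are independent within each item.

\begin{theorem}[\textbf{Additive violation one for $s\ge1$}]\label{thm:multi}
Fix $s$, $p_1,\dots,p_s$ and $\eps$. Suppose that the items are independent and that the joint law of each item's attributes is given. Then all conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:inst} hold, with $\sum_kp_k$ in place of $p$.
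\end{theorem}
\begin{proof}
Take $\cT=[p_1]\times\dots\times[p_s]$. The bounds have the form~\eqref{eq:cons} with $r=2\sum_kp_k$, where each $A_j$ is a set $\{t:t_k=\ell\}$ or its complement. Both $D$ and $r$ are constants, and the proofs used nothing else about the sets $A_j$.
\end{proof}

By the same argument, one may also bound intersections or unions of groups.

\section{Limitations and future work}

The exponent of our running time is large: for one attribute and $\eps=1$ it is $p^{O(p)}$. Theorem~\ref{thm:hard} shows that the exponent must grow with $p$ unless $\mathbf{FPT}=\mathbf{W}[1]$, but we do not know whether it can be polynomial in $p$. We report no experiments. The linear program of~\cite{MC} remains the practical method, and unlike ours it runs in polynomial time for unbounded $p$.

We assume, as~\cite{MC} does, that the laws $q_i$ are correct and that the items are independent. Errors in these laws can shift a group count by far more than one. Finally, our analysis needs a constant number of constraints, so it does not cover rankings with a bound on every prefix.

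\section{Conclusion}

For a fixed number of groups, noise in the protected attributes forces some violation on some instances, but efficient computation adds at most one to it. This is achieved with exact cardinality and with no loss in utility or failure probability. Removing the last unit is \np-hard, and so is avoiding a loss of $\sqrt n$ when the number of groups is unrestricted.

\end{document}
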